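# Performative Federated Learning with Local Deployments: A Two-Thirds Law for the Number of Communication Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative federated learning, clients train a common model while each client's data reacts to the model it deploys. We determine, up to absolute constants, how many communication rounds are needed in high dimension to compute the performative stable solution, for every number $E$ of local steps per round. Let the loss be $L$-smooth, let the average risk be $\mu$-strongly convex under the stable distribution, and let the average sensitivity $\bar\epsilon$ satisfy $b:=L\bar\epsilon<\mu$. With $\gamma:=\mu-b$, each digit of accuracy costs
$$\Theta\Big(\sqrt{L/\gamma}+(Lb/\gamma^2)^{1/3}+b/(\gamma E)\Big)$$
rounds. An explicit algorithm attains this bound for arbitrarily heterogeneous clients, including clients that are nonconvex or unstable on their own. The lower bound holds for $L\ge8\mu$ and applies to all randomized algorithms with messages of any length. Near the stability threshold, local deployments reduce the cost from $\gamma^{-1}$ to $\gamma^{-2/3}$, and no further local work improves this exponent.

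## 1 Introduction

A deployed model often changes the data on which it is later retrained. Borrowers adapt to a credit score, and drivers adapt to a traffic forecast. Performative prediction [18] describes this feedback by a map from models to distributions. Its basic target is a *performative stable* (PS) solution: a model that is optimal for the distribution it induces.

Jin et al. [7] brought this problem to federated learning (FL). Each of their clients has its own distribution map and takes $E$ local steps between aggregations, deploying its local model as it goes. Only the *average* risk has to be strongly convex, and only the *average* sensitivity has to lie below $\mu/L$. They prove that their algorithm `P-FedAvg` has squared error $\mathcal O(1/T)$ after $T$ steps, and they examine how to choose $E$ and how heterogeneity slows training. Their bounds concern one algorithm. They leave open how much communication the problem requires, and whether local deployments can save any.

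Three difficulties arise. 1) *Slow feedback:* retraining contracts only by the factor $\rho=L\bar\epsilon/\mu$, and momentum cannot remove the resulting cost of $1/(1-\rho)$ deployments. 2) *Unstable clients:* a client that trains and deploys by itself may diverge. 3) *Moving curvature:* a deployment changes the Hessians of the local risks, so a drift correction learned at one model is wrong at the next.

We answer both questions with an algorithm, `P-FedSplit`, and a matching lower bound.

- **An optimal algorithm for every $E$.** `P-FedSplit` converges linearly under weaker assumptions on the risks than those of [7] (Theorem 3.1). Its rate involves neither the largest sensitivity nor a bound on gradient dissimilarity. The same round bound holds with sampled gradients (Corollary 3.3).
- **Local deployments save communication.** For fixed $L/\mu$, every method with $E=1$ needs order $(1-\rho)^{-1}$ rounds per digit. Local steps divide this cost by $E$ until it reaches $(1-\rho)^{-2/3}$.
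- **The exponent $2/3$ is a barrier.** Under our assumptions, no randomized algorithm improves it, whatever $E$ is (Theorem 3.4). If every client is $\mu$-strongly convex, the optimal exponent drops to $1/2$ (Corollary 3.2).

### 1.1 Related Works

**Federated Learning.** On static heterogeneous problems, the worst-case number of rounds is already attained by accelerated gradient descent without local steps [2]. FedSplit [17], ProxSkip [14] and the inexact primal-dual method of [20] reach that rate through local work.

The closest algorithmic result is ProxSkip-VIP [24], which obtains a square-root round complexity for variational inequalities. It requires the operator of *each* client to be quasi-strongly monotone and star-cocoercive, which fails in the model of [7]. In the special case of Corollary 3.2, one can restore this condition by moving multiples of the identity between clients. That corollary should therefore be read as a close relative of [24].

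**Performative Prediction.** Stochastic methods and their deployment counts are studied in [13, 5]. We use the viewpoint of [5] that a performative gradient is a biased gradient of the static risk at equilibrium. The average sensitivity condition is due to [10]. Later federated work treats performative optimality [25] and bilevel objectives [19].

Centralized lower bounds are known for affine retraining schemes [8] and for fixed points of contractions [16]. Just above the threshold, finding a stable point is PPAD-hard [1]. Cutting planes avoid the factor $1/(1-\rho)$ at a cost linear in the dimension [6], whereas our bounds are dimension-free. We know of no earlier lower bound on rounds that captures the interaction between performativity and local steps.

**Splitting and Lower Bound Techniques.** Our algorithm uses the partial inverse method [22] with relative errors [21], growing step sizes as in [4], gradient sliding [9], acceleration [15] and the Halpern iteration [11]. What is new is the way these are combined to track a drift correction that depends on the trained model. Our lower bound uses chains hidden by a random rotation [15, 2, 23, 3]. The instances for the first and third terms are adaptations of known ones. The instance for the middle term is new.

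## 2 Problem Formulation

### 2.1 System Settings and Objectives

There are $N$ clients with weights $p_i>0$ that sum to one. When client $i$ deploys $y\in\mathbb R^m$, its data follows $\mathcal D_i(y)$. The risks of a trained model $x\in\mathbb R^m$ are
$$f_i(x;y):=\mathbb E_{Z\sim\mathcal D_i(y)}[\ell(x;Z)],\qquad f(x;y):=\sum_{i=1}^Np_if_i(x;y).$$
Gradients of $\ell$, $f_i$ and $f$ are taken in the first argument. A PS solution $\theta^{PS}$ minimizes $f(\cdot;\theta^{PS})$.

In a *local step*, client $i$ deploys a model $y$, chooses a model $x$, and observes $\nabla f_i(x;y)$. `P-FedAvg` takes $x=y$, while retraining and lazy deployment [18, 13] also use $x\ne y$. In a *round*, each client takes at most $E$ adaptive local steps, after which all parties may exchange arbitrary messages.

An algorithm knows the weights and the constants below. It accesses the loss and the distributions only through local steps.

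### 2.2 Key Assumptions

**Assumption 2.1 (Strong Convexity at Equilibrium).** A PS solution $\theta^{PS}$ exists, and $f(\cdot;\theta^{PS})$ is $\mu$-strongly convex.

**Assumption 2.2 (Smoothness).** $\|\nabla\ell(x;Z)-\nabla\ell(x';Z')\|\le L(\|x-x'\|+\|Z-Z'\|)$.

**Assumption 2.3 (Average Sensitivity).** There are $\epsilon_i>0$ with $\mathcal W_1(\mathcal D_i(y),\mathcal D_i(y'))\le\epsilon_i\|y-y'\|$. With $b_i:=L\epsilon_i$ and $b:=\sum_ip_ib_i$, the *margin* $\gamma:=\mu-b$ is positive.

Kantorovich–Rubinstein duality gives the standard consequence [5, 7]
$$\|\nabla f_i(x;y)-\nabla f_i(x';y')\|\le L\|x-x'\|+b_i\|y-y'\|.\tag{1}$$

One more parameter measures how far a deployment can move a Hessian.

**Assumption 2.4 (Curvature Shift).** There is $\delta\in[0,2L]$ such that $x\mapsto\nabla f_i(x;y)-\nabla f_i(x;y')$ is $\delta$-Lipschitz for all $i,y,y'$.

This is no restriction, since $\delta=2L$ is always valid. For the loss $\frac12\|x-Z\|^2$, one may take $\delta=0$ whatever the distribution maps are.

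### 2.3 Properties of the PS Solution

Assumption 2.1 and (1) give
$$\langle\nabla f(x;x),x-\theta^{PS}\rangle\ge\gamma\|x-\theta^{PS}\|^2,$$
so the PS solution is unique.

Jin et al. assume that $f(\cdot;y)$ is $\mu$-strongly convex for every $y$, and deduce that $\theta^{PS}$ exists when $b<\mu$. Their assumptions therefore imply ours. Once existence is known, their convergence proof uses strong convexity only at $y=\theta^{PS}$, which is exactly Assumption 2.1.

The quantity that governs communication is
$$\mathcal C=\mathcal C(E):=\sqrt{\frac L\gamma}+\Big(\frac{\delta b}{\gamma^2}\Big)^{1/3}+\frac b{\gamma E}.$$
We call its three terms $\mathcal C_1,\mathcal C_2,\mathcal C_3$.

### 2.4 The `P-FedSplit` Algorithm

The algorithm keeps the trained model common to all clients and lets only the deployed models differ. Each client damps its deployments in proportion to its sensitivity. Define
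$$q_i:=p_i\,\frac{b_i+b}{2b},\qquad A_i(x,y):=\frac{p_i}{q_i}\big[\nabla f_i(x;y)+b_i(y-x)\big].$$
The weights $q_i$ sum to one. The parameters are
$$\tau:=\frac1{20\gamma\,\mathcal C},\qquad T:=\lceil15+32b\tau\rceil,\qquad J:=\lceil22(1+2b\tau)\rceil,$$
$$\tau_t:=\frac{t\tau}T,\qquad\lambda_t:=\frac2{t+1},\qquad a:=\sum_{t=1}^T\tau_t,\qquad\alpha:=\frac{\gamma a}{2+\gamma a}.$$

The server holds a pair $(X,Y)$, initially $(\theta^0,\theta^0)$. An *epoch* sets $z_0=w_0=Y$ and $u_{i,0}=0$, and then performs the following steps for $t=1,\dots,T$.

1. **Reference gradient.** The server broadcasts
$$x_t=(1-\alpha)X+\alpha v_t,\qquad\text{where } v_t=(1-\lambda_t)w_{t-1}+\lambda_tz_{t-1}.$$
The clients return $A_i(x_t,Y)$. The server broadcasts $z_{t-1}$ and
$$g_t=\sum_iq_iA_i(x_t,Y)+\frac{z_{t-1}-Y}{a}.$$

2. **Local deployments.** Client $i$ defines
$$B_{i,t}(y)=A_i(x_t,y)-A_i(x_t,Y),\qquad r_{i,t}(y)=y-z_{t-1}+\tau_t\big(g_t+B_{i,t}(y)-u_{i,t-1}\big).$$
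Starting from $y^0=z_{t-1}$, it computes
$$y^j=\frac{y^0}{j+1}+\frac j{j+1}\Big(y^{j-1}-\frac{r_{i,t}(y^{j-1})}{1+2b\tau_t}\Big),\qquad j=1,\dots,J-1.$$
It returns $y_{i,t}:=y^{J-1}$ and $B_{i,t}(y_{i,t})$.

3. **Aggregation.** With $\bar y_t=\sum_iq_iy_{i,t}$, the server sets
$$z_t=z_{t-1}-\tau_t\Big(g_t+\sum_iq_iB_{i,t}(y_{i,t})\Big),\qquad w_t=(1-\lambda_t)w_{t-1}+\lambda_t\bar y_t.$$
Client $i$ updates its drift correction to $u_{i,t}=u_{i,t-1}-(y_{i,t}-\bar y_t)/\tau_t$.

The epoch ends with
$$X^+=(1-\alpha)X+\alpha w_T,\qquad Y^+=\frac1{2+\gamma a}\Big(z_T+\sum_{t=1}^T\frac{\tau_t}az_{t-1}+\gamma\sum_{t=1}^T\tau_tx_t\Big).$$
The output $\hat\theta$ is the latest $Y$.

**Communication cost.** Step 1 takes one round and step 2 takes $\lceil J/E\rceil\le26$ rounds. Each message contains $\mathcal O(1)$ vectors.

## 3 Convergence Analysis

### 3.1 Convergence of `P-FedSplit`

**Theorem 3.1 (Upper Bound).** *Under Assumptions 2.1–2.4, for every $E\ge1$, the output of `P-FedSplit` after $R$ rounds satisfies*
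$$\|\hat\theta-\theta^{PS}\|^2\le\frac{3L}\gamma\exp\Big(-\frac R{3240\,\mathcal C(E)}\Big)\|\theta^0-\theta^{PS}\|^2.$$

The proof is in Appendix A. For fixed $x$, the damping makes every $A_i(x,\cdot)$ cocoercive, even for an unstable client. Clients can therefore take implicit steps of length $\tau\gg1/b$, and the error falls at rate $\gamma\tau$ per round.

The drift corrections need $T\approx b\tau$ rounds to settle. Meanwhile the trained model moves by a fraction $\alpha\approx\gamma b\tau^2$, which displaces their target. The displacement is harmless when $\delta\alpha\tau\lesssim1$, that is, when $\tau\lesssim(\delta b\gamma)^{-1/3}$. This restriction produces $\mathcal C_2$.

**Corollary 3.2 (Strongly Convex Clients).** *If in addition every $f_i(\cdot;y)$ is $\mu$-strongly convex and $E\ge\sqrt{L/\gamma}$, a variant of `P-FedSplit` satisfies Theorem 3.1 with $2\sqrt{L/\gamma}$ in place of $\mathcal C(E)$.*

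**Corollary 3.3 (Sampled Gradients).** *Suppose that gradients are estimated from fresh minibatches, and that $\nabla\ell(x;Z)$ has variance at most $\sigma^2$ under $\mathcal D_i(y)$ for all $i,x,y$. Let $D\ge\|\theta^0-\theta^{PS}\|$ and $\varepsilon\in(0,1)$. A restarted version of `P-FedSplit` achieves $\mathbb E\|\hat\theta-\theta^{PS}\|^2\le\varepsilon^2D^2$ with*
$$\mathcal O\Big(\mathcal C(E)\log\frac{2L}{\gamma\varepsilon}\Big)\ \text{rounds}\qquad\text{and}\qquad\mathcal O(\varepsilon^{-2})\ \text{samples}.$$
*The first constant is absolute. The second depends on the problem parameters, but not on $\varepsilon$ or $m$.*

For fixed $E$, the guarantee of [7] has the same order in $\varepsilon$ for samples, and order $\varepsilon^{-2}$ for rounds.

### 3.2 A Matching Lower Bound

**Theorem 3.4 (Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Let $0<b<\mu\le L/8$, $0<\delta\le2L$ and $E,R\ge1$, and let $m$ be sufficiently large. For every randomized algorithm that uses $R$ rounds, there is an instance with two equally weighted, equally sensitive clients that satisfies Assumptions 2.1–2.4 and has*
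$$\mathbb E\|\hat\theta-\theta^{PS}\|^2\ge c\exp\Big(-\frac{CR}{\mathcal C(E)}\Big)\|\theta^{PS}\|^2>0.$$

Take $\theta^0=0$ and let $\varepsilon$ be at most a small constant times $\gamma/L$. The two theorems show that relative error $\varepsilon$ takes $\Theta(\mathcal C(E)\log(1/\varepsilon))$ rounds in the worst case. Setting $\delta=2L$ gives the formula in the abstract.

The proof is in Appendix B. The instance for $\mathcal C_2$ is a path whose links belong alternately to the two clients. Under the stable distribution, the average risk directly couples nodes that are $W\approx(b^2/(\delta\gamma))^{1/3}$ links apart, so the solution decays slowly along the path. Under any deployment the algorithm can find, the distribution shift cancels the part of this coupling that would reveal a new node. The clients must therefore cross the $W$ links one round at a time.

### 3.3 Discussions on the Algorithm and Bounds

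**Choice of $E$.** The optimal number of rounds is proportional to $1/E$ up to
$$E^*\asymp\max\Big\{1,\ \min\Big\{\frac b{\sqrt{L\gamma}},\Big(\frac{b^2}{\delta\gamma}\Big)^{1/3}\Big\}\Big\},$$
and is constant in order beyond it. Local steps thus save more than a constant factor exactly when $b^2\gg L\gamma$. For fixed $L/\mu\ge8$ and $\rho=b/\mu\to1$, the tight orders are as follows.

| Setting | Rounds per digit |
|---|---|
| $E=1$ | $(1-\rho)^{-1}$ |
| $E\gtrsim(1-\rho)^{-1/3}$, Assumptions 2.1–2.3 | $(1-\rho)^{-2/3}$ |
| $E\gtrsim(1-\rho)^{-1/2}$, every client $\mu$-strongly convex | $(1-\rho)^{-1/2}$ |

**Role of heterogeneity.** The bounds of [7] grow with $\max_i\epsilon_i$ and with the dissimilarity of local gradients. Neither quantity affects the minimax number of rounds. The obstacle that survives unlimited local work is the curvature shift $\delta$.

**Scope of the lower bound.** The instances for $\mathcal C_1$ and $\mathcal C_3$ have every $f_i(\cdot;y)$ $\mu$-strongly convex. In the instance for $\mathcal C_2$, the average risk has curvature at least $\mu$ under the stable distribution, and every local risk has curvature at least $\mu-\delta/4$ under every deployment.

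Suppose one instead requires average curvature $\mu$ under *every* deployment, as in the stated assumption of [7]. We then prove optimality only when $\mathcal C_2\lesssim\mathcal C_1+\mathcal C_3$, which includes all $E\le E^*$. For unlimited $E$ in that smaller class, our results place the exponent between $1/2$ and $2/3$ and do not determine it.

## 4 Conclusion

We determined the minimax round complexity of performative FL, for every number of local steps, under strong convexity at equilibrium and an average sensitivity condition. Local deployments give a polynomial saving near the stability threshold without any similarity between clients, and shifts in curvature limit that saving to the exponent $2/3$. Besides the smaller class just discussed, partial participation and the optimal constant in the sample complexity remain open.

## Appendix A: Proof of Theorem 3.1 and Its Corollaries

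### A.1 Additional Notation

Write $\theta=\theta^{PS}$ and $\eta=\tau/T$, so that $\tau_t=\eta t$. Define
$$h(x):=f(x;\theta)-f(\theta;\theta)-\tfrac b2\|x-\theta\|^2,\qquad e_i(x,y):=A_i(x,y)-A_i(x,\theta).$$
The function $h$ is $\gamma$-strongly convex and $L$-smooth, with minimum $h(\theta)=0$. Moreover $\nabla h(x)=\sum_iq_iA_i(x,\theta)$. Since $p_i/q_i\le2$, the map $e_i$ is $2\delta$-Lipschitz in $x$.

Let $\beta_i=p_ib_i/q_i\le2b$. By (1), the map $y\mapsto A_i(x,y)-\beta_iy$ is $\beta_i$-Lipschitz. Squaring and expanding this condition gives
$$\|A_i(x,y)-A_i(x,y')\|^2\le4b\,\langle A_i(x,y)-A_i(x,y'),y-y'\rangle.\tag{2}$$

Bold letters denote tuples with one vector per client, with inner product $\langle\mathbf u,\mathbf v\rangle=\sum_iq_i\langle u_i,v_i\rangle$. A single vector is identified with a constant tuple. We write $\bar u=\sum_iq_iu_i$ and $\mathbf u^\perp=\mathbf u-\bar u$. The corrections satisfy $\bar u_t=0$. Within an epoch, let
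$$\mathbf e_t=(e_i(x_t,y_{i,t}))_i,\qquad\mathbf c_t=(e_i(x_t,Y))_i,\qquad\mathbf r_t=(r_{i,t}(y_{i,t}))_i,$$
$$\mathbf d_t^-=\mathbf u_{t-1}+\mathbf c_t^\perp,\qquad\mathbf d_t=\mathbf u_t+\mathbf c_t^\perp,\qquad\Delta_t=\|\mathbf y_t-z_{t-1}\|^2.$$
The tuples $\mathbf d_t^-$ and $\mathbf d_t$ are the errors of the drift correction before and after step $t$. Unmarked sums over $t$ run from $1$ to $T$.

### A.2 Key Lemmas

**Lemma A.1 (Parameters).** *We have $32b\eta\le1$, $\ \tau_t\le a/8$, $\ 8L\alpha\eta\le1$, $\ 80\delta^2\alpha^2\eta a\le1$, $\ J\le26E$ and $T/(120\,\mathcal C)\le\alpha\le1/3$.*

**Lemma A.2 (Local Accuracy).** *$\|\mathbf r_t\|^2\le\Delta_t/100$.*

**Lemma A.3 (One Step).** *With $G_t=\nabla h(x_t)+(z_{t-1}-Y)/a$,*
$$2\tau_t\langle G_t,\bar y_t-\theta\rangle+\frac{\tau_t}{2b}\|\mathbf e_t\|^2+\frac34\Delta_t\le\|z_{t-1}-\theta\|^2-\|z_t-\theta\|^2+\tau_t^2\big(\|\mathbf d_t^-\|^2-\|\mathbf d_t\|^2\big).$$

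The last term does not telescope, because the target of the correction moves with $x_t$. The next lemma bounds the cost of this movement.

**Lemma A.4 (Tracking Error).**
$$\sum_t\tau_t^2\big(\|\mathbf d_t^-\|^2-\|\mathbf d_t\|^2\big)\le\sum_t\Big(\frac{\tau_t}{2b}\|\mathbf e_t\|^2+\frac{\tau_t}a\|\bar y_t-Y\|^2+\frac38\Delta_t\Big).$$

**Lemma A.5 (Descent Lemma).** *The function $\Psi(X,Y)=\frac2\gamma h(X)+\|Y-\theta\|^2$ satisfies $\Psi(X^+,Y^+)\le(1-\alpha)\Psi(X,Y)$.*

### A.3 Completing the Proofs

*Proof of Theorem 3.1.* An epoch takes at most $27T$ rounds, so at least $R/(27T)-1$ epochs are completed. Initially $\Psi\le(2L/\gamma)\|\theta^0-\theta\|^2$. By Lemmas A.1 and A.5, the completed epochs multiply $\Psi$ by at most $e^{1/3}\exp(-R/(3240\,\mathcal C))$. Finally, $2e^{1/3}<3$. ∎

*Proof of Corollary 3.2.* The proof of Theorem 3.1 uses only (1), Assumptions 2.1 and 2.4, and $\gamma>0$. Apply it to
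$$\hat f_i(x;y)=\langle\nabla f_i(y;y),x\rangle+\tfrac L2\|x-y\|^2,$$
whose gradient costs one local step. These functions have the same PS solution. They are $L$-smooth and $L$-strongly convex in $x$, with curvature shift zero.

The map $x\mapsto\nabla f_i(x;y)-Lx$ is $(L-\mu)$-Lipschitz, so $\nabla\hat f_i$ is $(L-\mu+b_i)$-Lipschitz in $y$. The margin is therefore still $\gamma$, and the new value of $\mathcal C$ is at most $\sqrt{L/\gamma}+L/(\gamma E)\le2\sqrt{L/\gamma}$. ∎

*Proof of Corollary 3.3.* Let $\beta=\gamma/(2L)$. With exact gradients, a stage of $\mathcal O(\mathcal C\log(1/\beta))$ rounds multiplies the distance to $\theta$ by at most $\beta/2$.

Within a stage, the queries and the output are fixed linear combinations of the starting point and earlier answers. Use minibatches of size $n$. By (1) and induction over the finitely many queries, the output differs from the exact output by at most $K\sigma/\sqrt n$ in root mean square. Here $K$ depends only on the parameters.

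In stage $j$, restart from the previous output and take $n=1+\lceil(2K\sigma/(D\beta^j))^2\rceil$. By induction, the root mean square error after stage $j$ is at most $\beta^jD$. Stop at $j=\lceil\log(1/\varepsilon)/\log(1/\beta)\rceil$ and sum the costs. ∎

### A.4 Deferred Proofs of Key Lemmas

*Proof of Lemma A.1.* The choice of $\tau$ gives
$$\gamma\tau\le\tfrac1{20},\qquad L\gamma\tau^2\le\tfrac1{400},\qquad\delta b\gamma\tau^3\le\tfrac1{8000},\qquad b\tau\le\tfrac E{20}.$$
We have $a=\tau(T+1)/2$ and $15+32b\tau\le T\le16+32b\tau$. These give the first two claims, as well as $a\le\tau T$ and $a\eta\le\tau^2$.

Since $\alpha\le\gamma a/2$, we get $8L\alpha\eta\le4L\gamma\tau^2\le1$. Using also $\delta\le2L$,
$$80\delta^2\alpha^2\eta a\le20(\delta\gamma\tau^2T)^2\le20\big(\tfrac{32}{400}+\tfrac{32}{8000}\big)^2\le1.$$
Next, $J\le23+44b\tau\le26E$. Finally, $b\le L$ gives $\gamma a\le16\gamma\tau+32b\gamma\tau^2\le1$. Hence $1/3\ge\alpha\ge\gamma a/3\ge\gamma\tau T/6=T/(120\,\mathcal C)$. ∎

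*Proof of Lemma A.2.* We use Lieder's bound [12]: if $M$ is nonexpansive with a fixed point $y^*$ and $y^j=\frac1{j+1}y^0+\frac j{j+1}M(y^{j-1})$, then
$$\|y^j-M(y^j)\|\le\frac{2\|y^0-y^*\|}{j+1}.$$

By (2), the map $y\mapsto2by-B_{i,t}(y)$ is $2b$-Lipschitz. So $M(y)=y-r_{i,t}(y)/(1+2b\tau_t)$ is a contraction, and its fixed point $y^*$ is the zero of $r_{i,t}$. The map $r_{i,t}$ is $1$-strongly monotone, so $\|y-y^*\|\le\|r_{i,t}(y)\|$ for all $y$. Therefore
$$\|r_{i,t}(y_{i,t})\|\le\tfrac1{11}\|z_{t-1}-y^*\|\le\tfrac1{11}\big(\|z_{t-1}-y_{i,t}\|+\|r_{i,t}(y_{i,t})\|\big).$$
Rearrange, square and average over the clients. ∎

*Proof of Lemma A.3.* The update rules read
$$z_t=z_{t-1}-\tau_t(G_t+\bar e_t),\qquad\tau_t\mathbf d_t^-=\tau_t\mathbf d_t+\mathbf y_t^\perp,\qquad\mathbf r_t=\mathbf y_t-z_{t-1}+\tau_t(G_t+\mathbf e_t-\mathbf d_t^-).$$
Consequently
$$\bar r_t=\bar y_t-z_t,\qquad\mathbf r_t^\perp=\tau_t(\mathbf e_t^\perp-\mathbf d_t).\tag{3}$$
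Expanding squares gives the two identities
$$2\tau_t\langle G_t+\bar e_t,\bar y_t-\theta\rangle=\|z_{t-1}-\theta\|^2-\|z_t-\theta\|^2-\|\bar y_t-z_{t-1}\|^2+\|\bar r_t\|^2,$$
$$2\tau_t\langle\mathbf e_t^\perp,\mathbf y_t^\perp\rangle=\tau_t^2\big(\|\mathbf d_t^-\|^2-\|\mathbf d_t\|^2\big)-\|\mathbf y_t^\perp\|^2+2\langle\mathbf r_t^\perp,\mathbf y_t^\perp\rangle.$$

Add them. On the left, the terms containing $\mathbf e_t$ sum to $2\tau_t\langle\mathbf e_t,\mathbf y_t-\theta\rangle$, which is at least $\frac{\tau_t}{2b}\|\mathbf e_t\|^2$ by (2). On the right, $\|\bar y_t-z_{t-1}\|^2+\|\mathbf y_t^\perp\|^2=\Delta_t$. The terms containing $\mathbf r_t$ sum to at most $0.21\Delta_t$ by Lemma A.2. ∎

*Proof of Lemma A.4.* The left side is at most
$$\eta^2\|\mathbf d_1^-\|^2+\sum_{t<T}\big(\tau_{t+1}^2\|\mathbf d_{t+1}^-\|^2-\tau_t^2\|\mathbf d_t\|^2\big).$$
Since $\mathbf u_0=0$, $z_0=Y$ and $A_i(x,\cdot)$ is $4b$-Lipschitz, we have $\|\mathbf d_1^-\|\le\|\mathbf c_1\|\le\|\mathbf e_1\|+4b\sqrt{\Delta_1}$. Thus
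$$\eta^2\|\mathbf d_1^-\|^2\le2\eta\tau_1\|\mathbf e_1\|^2+\Delta_1/32.\tag{4}$$

Next, $\|\mathbf d_{t+1}^--\mathbf d_t\|\le\|\mathbf c_{t+1}-\mathbf c_t\|\le2\delta\alpha\|v_{t+1}-v_t\|$. Young's inequality with parameter $1/t$, together with $(t+1)^3/t-t^2\le7t$, gives
$$\tau_{t+1}^2\|\mathbf d_{t+1}^-\|^2-\tau_t^2\|\mathbf d_t\|^2\le7\eta^2t\|\mathbf d_t\|^2+4\delta^2\alpha^2\eta^2(t+1)^3\|v_{t+1}-v_t\|^2.\tag{5}$$
By (3) and Lemma A.2, the first term on the right is at most $14\eta\tau_t\|\mathbf e_t\|^2+0.14\Delta_t$.

For the second term, write
$$v_{t+1}-v_t=\lambda_{t+1}(\bar y_t-w_t-\bar r_t)+\lambda_t(\bar y_t-z_{t-1}).$$
This gives $(t+1)^2\|v_{t+1}-v_t\|^2\le10(\|\bar y_t-w_t\|^2+\Delta_t)$. By Lemma A.1, the second term in (5) is then at most
$$80\delta^2\alpha^2\eta\tau_t\big(\|\bar y_t-w_t\|^2+\Delta_t\big)\le\frac{\tau_t}a\|\bar y_t-w_t\|^2+\frac{\Delta_t}8.$$

The point $w_t$ is the weighted mean that minimizes $F_t(w)=\sum_{s\le t}\tau_s\|\bar y_s-w\|^2$. Hence $F_t(w_t)\ge F_{t-1}(w_{t-1})+\tau_t\|\bar y_t-w_t\|^2$, and
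$$\sum_t\tau_t\|\bar y_t-w_t\|^2\le F_T(w_T)\le\sum_t\tau_t\|\bar y_t-Y\|^2.$$
Now add (4) and (5), using $16\eta\le1/(2b)$ and $\frac1{32}+0.14+\frac18\le\frac38$. ∎

*Proof of Lemma A.5.* Expanding squares gives
$$2\langle z_{t-1}-Y,\bar y_t-\theta\rangle\ge\|\bar y_t-Y\|^2+\|z_{t-1}-\theta\|^2-\|Y-\theta\|^2-\Delta_t.$$
Insert this in Lemma A.3, sum over $t$, and apply Lemma A.4 and $\tau_t\le a/8$. We obtain
$$\sum_t\Big(2\tau_t\langle\nabla h(x_t),\bar y_t-\theta\rangle+\frac{\Delta_t}4\Big)\le2\|Y-\theta\|^2-\|z_T-\theta\|^2-\sum_t\frac{\tau_t}a\|z_{t-1}-\theta\|^2.\tag{6}$$

Let $X_t=(1-\alpha)X+\alpha w_t$. Then $X_t-x_t=\alpha\lambda_t(\bar y_t-z_{t-1})$ and
$$X_t=(1-\lambda_t)X_{t-1}+\lambda_t(1-\alpha)X+\lambda_t\alpha\bar y_t.$$
By smoothness, $h(X_t)$ exceeds the linearization of $h$ at $x_t$ by at most $\frac L2\alpha^2\lambda_t^2\Delta_t$. This linearization is at most $h$ at $X_{t-1}$ and $X$, and at most $-\frac\gamma2\|x_t-\theta\|^2$ at $\theta$. Hence
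$$\begin{aligned}h(X_t)\le{}&(1-\lambda_t)h(X_{t-1})+\lambda_t(1-\alpha)h(X)\\&+\lambda_t\alpha\Big(\langle\nabla h(x_t),\bar y_t-\theta\rangle-\frac\gamma2\|x_t-\theta\|^2\Big)+\frac L2\alpha^2\lambda_t^2\Delta_t.\end{aligned}$$

Let $a_t=\sum_{s\le t}\tau_s$, so that $a_t\lambda_t=\tau_t$ and $a_t\lambda_t^2\le2\eta$. Multiply the last inequality by $2a_t/\alpha$ and sum. The coefficient of $\Delta_t$ is at most $2L\alpha\eta\le1/4$, so (6) gives
$$\frac{2a}\alpha h(X^+)+\|z_T-\theta\|^2+\sum_t\Big(\frac{\tau_t}a\|z_{t-1}-\theta\|^2+\gamma\tau_t\|x_t-\theta\|^2\Big)\le\frac{2a}\alpha(1-\alpha)h(X)+2\|Y-\theta\|^2.$$
By Jensen's inequality, the squared distances on the left sum to at least $(2+\gamma a)\|Y^+-\theta\|^2$. Divide by $2+\gamma a$ and use $1-\alpha=2/(2+\gamma a)$. ∎

## Appendix B: Proof of Theorem 3.4

### B.1 Additional Notation

Let $\mathcal S_l$ be the span of the first $l$ coordinate vectors of $\mathbb R^k$. For $1\le l<k$, *link $l$* joins coordinates $l$ and $l+1$. Client 1 owns the odd links and client 2 owns the even links.

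A *template* consists of a number $b_0\in[0,b)$, a vector $\vartheta\in\mathbb R^k$ with $\vartheta_k\ne0$, and two $C^2$ functions $\phi_1,\phi_2$ on $\mathbb R^k\times\mathbb R^k$ with bounded Hessians. With $\phi=(\phi_1+\phi_2)/2$ and $\nu=\mu+\gamma-b_0$, we require the following.

- **(T1)** $\sup_{x,y}\|b_0I-\nabla^2_{xy}\phi_i(x,y)\|<b$.
- **(T2)** Either both functions satisfy $\|\nabla^2_{xx}\phi_i\|\le\delta/4$, or both are convex, independent of $y$, and satisfy $\|\nabla_{xx}^2\phi_i\|\le5L/8$.
- **(T3)** $\phi(\cdot,\vartheta)$ is convex, and $\nu\vartheta+\nabla_x\phi(\vartheta,\vartheta)=0$.
- **(T4)** The joint gradient $(\nabla_x\phi_i,\nabla_y\phi_i)$ has one of two properties. In an *alternating* template, it maps $\mathcal S_l\times\mathcal S_l$ into itself whenever client $i$ does not own link $l$. In a *sequential* template, $b_0=0$ and it maps $\mathcal S_l\times\mathcal S_{l-1}$ into itself for $1\le l<k$.

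Set $l^*=R+1$ for an alternating template and $l^*=RE$ for a sequential one. We always take $k>l^*+1$. The *tail* of a template is $\sum_{l>l^*}\vartheta_l^2/\|\vartheta\|^2$.

### B.2 Key Lemmas

**Lemma B.1 (From Templates to Instances).** *Fix a template and let $m$ be large. For every randomized $R$-round algorithm, there is an instance satisfying Assumptions 2.1–2.4, with $\|\theta^{PS}\|=\|\vartheta\|$, on which $\|\hat\theta-\theta^{PS}\|^2/\|\theta^{PS}\|^2$ is at least the tail with probability at least $1/3$. If $\nabla^2_{xx}\phi_i\succeq-sI$ with $s\ge0$, then $\nabla^2_{xx}f_i\succeq(\mu-s)I$ everywhere.*

**Lemma B.2 (Two Standard Chains).** *There is a template with tail at least $\frac12e^{-20R/\mathcal C_1}$. If $\mathcal C_3\ge2$, there is one with tail at least $\frac12e^{-12R/\mathcal C_3}$.*

**Lemma B.3 (A Chain with Hidden Shortcuts).** *There are absolute constants $K,c,C>0$ such that, if $\mathcal C_2\ge K\mathcal C_1$, there is a template with tail at least $c\,e^{-CR/\mathcal C_2}$.*

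### B.3 Completing the Proof of Theorem 3.4

Since $\mathcal C_1\ge1$, any term of $\mathcal C$ for which these lemmas provide no template is $\mathcal O(\mathcal C_1)$. Some available template therefore corresponds to a term $\mathcal C_j=\Omega(\mathcal C)$. Apply Lemma B.1 to it. ∎

### B.4 Deferred Proofs of Key Lemmas

*Proof of Lemma B.1.* Write $\xi=(x,y)$. In the second case of (T2), take $\xi=x$ instead and drop the second factor of every subspace. Fix a small $\varsigma\in(0,|\vartheta_k|)$.

Let $\zeta_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For a large number $A$, put $\zeta(s)=\zeta_0(\log(s/\varsigma)/A)$ and $r=\varsigma e^{-A}$. Then $\zeta=0$ on $[0,r]$, $\zeta=1$ on $[\varsigma,\infty)$, and
$$|s\zeta'(s)|+|s^2\zeta''(s)|=\mathcal O(1/A).\tag{7}$$

**Step 1: making small coordinates invisible.** Fix a client. Let $\mathcal V_1\subset\mathcal V_2\subset\cdots$ be its invariant subspaces from (T4), with orthogonal projections $P_j$. Starting from $\phi^0=\phi_i$, define
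$$\phi^j(\xi)=\zeta(s_j)\,\phi^{j-1}(\xi)+(1-\zeta(s_j))\,\phi^{j-1}(P_j\xi),\qquad s_j=\|\xi-P_j\xi\|.$$

For $\xi\in\mathcal V_{j'}$ with $j'>j$, the gradient $\nabla\phi^j(\xi)$ is a linear combination of $\nabla\phi^{j-1}(\xi)$, $\xi-P_j\xi$ and a vector of $\mathcal V_j$. So the later subspaces remain invariant.

By invariance, the function $\phi^{j-1}-\phi^{j-1}\circ P_j$ and its gradient vanish on $\mathcal V_j$. They are therefore $\mathcal O(s_j^2)$ and $\mathcal O(s_j)$, respectively. With (7), the product rule gives
$$\nabla^2\phi^j(\xi)=\zeta(s_j)\nabla^2\phi^{j-1}(\xi)+(1-\zeta(s_j))P_j\nabla^2\phi^{j-1}(P_j\xi)P_j+\mathcal O(1/A),$$
where the constant depends only on the template.

Call the final function $\tilde\phi_i$. It equals $\phi_i$ at distance more than $\varsigma$ from the largest subspace. It also satisfies
$$\tilde\phi_i(\xi)=\tilde\phi_i(P_j\xi)\qquad\text{whenever }\|\xi-P_j\xi\|<r.\tag{8}$$
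Indeed, step $j$ creates this property. A later step $j'$ changes nothing on this tube, because $P_{j'}\xi$ lies in the tube and has the same image under $P_j$ as $\xi$.

**Step 2: the instance.** Let $U\in\mathbb R^{m\times k}$ have orthonormal columns, and let $U^\top$ act on each component of $\xi$. For a large radius $\varrho$, define
$$\Phi_i(\xi)=\big(1-\zeta(\|\xi\|/\varrho)\big)\tilde\phi_i(U^\top\xi),\qquad f_i(x;y)=\frac{\mu+\gamma}2\|x\|^2-b_0\langle x,y\rangle+\Phi_i(\xi).$$
Where this cutoff varies, $\tilde\phi_i(U^\top\xi)$ is $\mathcal O(\|\xi\|^2)$ and its gradient is $\mathcal O(\|\xi\|)$. By (7), the cutoff multiplies the Hessian by a number in $[0,1]$ and adds $\mathcal O(1/A)$.

The bounds in (T1) and (T2), and any bound $\nabla^2_{xx}\phi_i\succeq-sI$, survive convex combinations, scaling by $[0,1]$ and compression by $P_j$. For (T1) in the alternating case, this follows from $b_0<b$ and the identity $b_0I-PHP=P(b_0I-H)P+b_0(I-P)$. In the sequential case it follows from $b_0=0$.

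Recall that $\mu+\gamma\le L/4$. For large $A$, the gradient $\nabla f_i$ is therefore $L$-Lipschitz in $x$ and $b'$-Lipschitz in $y$ for some $b'<b$. Assumption 2.4 and the last claim of the lemma hold as well.

For large $\varrho$, (T3) gives $\nabla f(U\vartheta;U\vartheta)=0$. In the first case of (T2), we have $\tilde\phi_i(\cdot,\vartheta)=\phi_i(\cdot,\vartheta)$ because $|\vartheta_k|>\varsigma$. So (T3) shows that $f(\cdot;U\vartheta)$ has curvature at least $\mu+\gamma-\mathcal O(1/A)\ge\mu$. In the second case, the same bound follows from convexity of the $\phi_i$. Thus Assumption 2.1 holds with $\theta^{PS}=U\vartheta$. None of $A,r,\varrho$ depends on $m$ or $U$.

To realize these risks with a common loss, use data $Z=(Z',\iota)\in\mathbb R^m\times[0,B]$. Let $\mathcal D_i(y)$ be the point mass at $(by/L,(i-1)B)$, so that $\epsilon_i=b/L$. Set
$$\ell(x;Z)=(1-\iota/B)f_1(x;LZ'/b)+(\iota/B)f_2(x;LZ'/b).$$
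The difference $\nabla f_1-\nabla f_2$ is bounded and $b'<b$. Hence Assumption 2.2 holds for large $B$.

**Step 3: slow discovery.** Draw $U$ uniformly and condition on the algorithm's random seed. Consider a simulated run in which each answer is computed with $\tilde\phi_i\circ P$ in place of $\tilde\phi_i$. The projection $P$ is chosen as follows.

- *Alternating template.* In round $n$, client $i$ uses the projection onto $\mathcal S_l\times\mathcal S_l$, where $l\in\{n,n+1\}$ is the link it does not own.
- *Sequential template.* A client's $j$-th query, counting $E$ queries per round, uses the projection onto $\mathcal S_j\times\mathcal S_{j-1}$.

In the alternating case, induction shows that everything before round $n$ depends only on the first $n$ columns of $U$. The queries of client $i$ in that round then depend only on the first $l$ columns. In the sequential case, a $j$-th query depends only on the first $j-1$ columns. In both cases, the output depends only on the first $l^*$ columns.

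Given the columns on which a query $\xi$ depends, each later column is a uniform unit vector in a subspace of dimension at least $m-k$. Therefore $\|(I-P)U^\top\xi\|^2$ has conditional mean at most $k\|\xi\|^2/(m-k)$.

If $\|\xi\|>\varsigma\varrho$, the cutoff vanishes, so the true and simulated answers agree. Otherwise, by (8) and Markov's inequality, they agree except with probability at most $k\varsigma^2\varrho^2/(r^2(m-k))$. There are at most $2RE$ queries. For large $m$, the two runs thus coincide with probability at least $5/6$.

Finally, let $w=\sum_{l>l^*}\vartheta_lU_l$, where $U_l$ is column $l$. Given the first $l^*$ columns, $w$ is symmetric in law, and the simulated error is a fixed vector minus $w$. Its norm is at least $\|w\|$ with probability at least $1/2$. The true run has such an error with probability at least $1/3$. Averaging over the seed and $U$ gives one fixed $U$ with the required property. ∎

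*Proof of Lemma B.2.* The first template is the split chain of [2]. Take $b_0=b-\min\{b,\gamma\}$, so that $\nu\le3\gamma$. Let $\beta\in(0,1)$ solve $\beta+1/\beta=2+8\nu/L$, and let $\vartheta_l=\beta^l$. Define
$$\phi_i(x)=\frac L8\sum_{l\text{ owned by }i}(x_l-x_{l+1})^2+\frac L{16}(1-\beta)x_k^2-\sigma_0x_1.$$
The equation in (T3) holds in coordinates $2,\dots,k$ by the choice of $\beta$. Choose $\sigma_0$ so that it holds in the first coordinate. The other conditions for an alternating template are immediate. For large $k$, the tail is at least $\frac12\beta^{2(R+1)}$, and $\log(1/\beta)\le\sqrt{8\nu/L}\le5/\mathcal C_1$.

The second template is a shift, as in [16, 8]. Here $b\ge2\gamma$. Take $b_0=0$, so that $\nu=b+2\gamma$, and set
$$\phi_1=\phi_2=-x_1-(b-\gamma)\sum_{l<k}x_{l+1}y_l,\qquad\vartheta_l=\frac{\beta^{l-1}}\nu,\qquad\beta=\frac{b-\gamma}{b+2\gamma}.$$
This is a sequential template. For large $k$, its tail is at least $\frac12\beta^{2RE}$, and $\log(1/\beta)\le6\gamma/b$. ∎

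*Proof of Lemma B.3.* We build one block, verify its properties, and then join scaled copies of it.

**Step 1: parameters.** Steps 2, 4 and 5 specify absolute constants $K_1,K_2,K_3$, which do not depend on $K$. Set
$$b_0=b-2\gamma,\qquad\nu=4\gamma,\qquad\kappa=\frac{b_0}{8K_2},\qquad\omega=\frac{\gamma W^2}\kappa,$$
where $W$ is the least positive even integer with $W^3\ge4K_3\kappa^2/(\gamma\delta)$.

The quantity $W_0=(b^2/(\gamma\delta))^{1/3}$ satisfies
$$W_0=\frac b{\gamma\,\mathcal C_2}=\frac{\gamma\,\mathcal C_2^2}\delta\ge\frac{K^2}2.$$
For $K\ge2$, it follows that $b\ge4\gamma$, $\kappa=\Theta(b)$ and $W=\mathcal O(W_0)$. Hence $\omega=\mathcal O(b/(\gamma\mathcal C_2^2))=\mathcal O(K^{-2})$. We take $K$ large enough that
$$\omega\le\frac1{64},\qquad\text{and note that}\qquad\frac\omega W=\mathcal O(1/\mathcal C_2).\tag{9}$$

**Step 2: the block.** A block has nodes $0,\dots,W$, with masses $n_0=n_W=W$ and $n_s=1$ otherwise. Its Euclidean norm is $|u|^2=\sum_sn_su_s^2$. Link $s$ joins nodes $s-1$ and $s$, and we write $D_su=u_{s-1}-u_s$. Let $\mathcal L_1$ and $\mathcal L_2$ be the odd and even links.

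Let $c_s=1/(W+s)$. For each $s\in\mathcal L_i$, set $V_{i,s-1}=c_{s-1}$ and $V_{i,s}=-c_s$. Set the remaining entries $V_{1,W}$ and $V_{2,0}$ to zero. Then $V_1+V_2$ equals $c_0$ at node $0$, equals $-c_W$ at node $W$, and vanishes elsewhere. Since $(1+c_{s-1})(1-c_s)=1$,
$$(D_su)^2+c_{s-1}u_{s-1}^2-c_su_s^2\ge0.\tag{10}$$

Fix a smooth convex function $H_0$ with $H_0'=0$ on $(-\infty,0]$ and $H_0'=1$ on $[1,\infty)$. Fix a smooth function $\chi$ that equals the identity on $[-1,1]$, with $|\chi|\le2$, $0\le\chi'\le1$ and $\chi'$ compactly supported. Define
$$H(t)=\omega H_0(t/\omega),\qquad\Lambda(t)=H'((1+\omega)t),\qquad\pi(t)=\omega\tanh(t/\omega).$$
Then $0\le\Lambda\le1$ and $\Lambda(0)=\Lambda'(0)=0$. The function $H_0''$ is bounded, Lipschitz and zero at $0$. So there is an absolute constant $K_1$ such that, for all $\omega\le1$,
$$|\pi(t)|=\omega\sqrt{1-\pi'(t)},\qquad\omega|\Lambda'(t)|\le K_1\sqrt{1-\pi'(t)}.\tag{11}$$

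The block function of client $i$ is
$$\begin{aligned}\psi_i(x,y)={}&\sum_{s\in\mathcal L_i}\big[2\kappa D_sy+2\nu(W-s)y_s\big]D_sx+\kappa\Lambda(x_0)\sum_sV_{i,s}\,\pi(x_s)\chi(y_s)\\&+\frac{(1+2K_1)\kappa}W\sum_sn_s\big[(y_s-1)x_s-(\chi(y_s)-1)\pi(x_s)\big]+\kappa\,\Gamma_i(x),\end{aligned}$$
where
$$\Gamma_1(x)=-c_0\Lambda(x_0)\pi(x_0),\qquad\Gamma_2(x)=c_W\big[H((1+\omega)x_0-x_W)+\Lambda(x_0)\pi(x_W)\big].$$
These functions are smooth and have bounded Hessians. The term containing $H$ is the shortcut from node $0$ to node $W$.

**Step 3: the shortcut is hidden.** Suppose that link $s^*$ is not in $\mathcal L_i$, and that $x_s=y_s=0$ for all $s\ge s^*$. We claim that $\partial_{x_s}\psi_i=\partial_{y_s}\psi_i=0$ for these $s$.

- A link of $\mathcal L_i$ that meets such a node has both endpoints among such nodes. Its bilinear term has zero gradient.
- The product $\pi(x_s)\chi(y_s)$ and the bracket in the third sum both have zero gradient at $(x_s,y_s)=(0,0)$.
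- The function $\Gamma_1$ depends only on $x_0$.
- At $x_W=0$, we have $\partial_{x_W}\Gamma_2=c_W[-\Lambda(x_0)+\Lambda(x_0)]=0$.

This proves the claim. Since $H'(0)=\Lambda(0)=\Lambda'(0)=0$, the whole gradient of $\psi_i$ also vanishes at $x=y=0$.

**Step 4: sensitivity.** Fix $i,x,y$, and let $t_s=\pi'(x_s)\chi'(y_s)\in[0,1]$. Put $\Pi(u,v)=\sum_sn_s(1-t_s)u_sv_s$. The mixed derivative of $\psi_i$, in direction $u$ for $x$ and $v$ for $y$, equals $\kappa Q+\kappa Q'+Q''$, where
$$\begin{aligned}Q(u,v)&=2\sum_{s\in\mathcal L_i}D_su\,D_sv+\Lambda(x_0)\sum_sV_{i,s}t_su_sv_s+\frac{1+2K_1}W\Pi(u,v),\\Q'(u,v)&=\Lambda'(x_0)u_0\sum_sV_{i,s}\pi(x_s)\chi'(y_s)v_s,\\Q''(u,v)&=2\nu\sum_{s\in\mathcal L_i}(W-s)v_sD_su.\end{aligned}$$

Write $Q(u)=Q(u,u)$ and $\Pi(u)=\Pi(u,u)$. Since $|V_{i,s}|\le1/W$,
$$\Lambda(x_0)V_{i,s}t_s+\frac{n_s}W(1-t_s)\ge\Lambda(x_0)V_{i,s}.$$
Together with (10) and $0\le\Lambda\le1$, this gives the first inequality in
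$$\sum_{s\in\mathcal L_i}(D_su)^2+\frac{2K_1}W\Pi(u)\le Q(u)\le K_2|u|^2,\qquad K_2:=6+2K_1.\tag{12}$$
The second inequality holds term by term.

We have $1-\pi'(x_s)\le1-t_s$, and $V_i$ has $W=n_0$ nonzero entries. So (11), Cauchy–Schwarz and (12) give
$$|Q'(u,v)|\le\frac{K_1}W\sqrt{\Pi(u)\Pi(v)}\le\frac12\sqrt{Q(u)Q(v)},\qquad|Q''(u,v)|\le2\nu W\sqrt{Q(u)}\,|v|.$$

Let $\mathcal Eu$ be the vector that represents $v\mapsto(\kappa Q+\kappa Q'+Q'')(u,v)$ in the block's inner product. By (9), $2\nu W\le\kappa$. Therefore
$$|\mathcal Eu|^2\le4K_2\kappa^2Q(u)=\frac{b_0\kappa}2Q(u),\qquad\langle\mathcal Eu,u\rangle\ge\frac\kappa2Q(u)-2\nu W|u|\sqrt{Q(u)}.$$
It follows that
$$|b_0u-\mathcal Eu|^2\le b_0^2|u|^2-\frac{b_0\kappa}2Q(u)+4b_0\nu W|u|\sqrt{Q(u)}\le\Big(b_0+\frac{4\nu^2W^2}\kappa\Big)^2|u|^2.$$
Since $4\nu^2W^2/\kappa=64\gamma\omega\le\gamma$, we conclude that
$$\big|b_0\langle u,v\rangle-\nabla^2_{xy}\psi_i[u,v]\big|\le(b-\gamma)|u||v|.\tag{13}$$

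**Step 5: curvature.** For $j\le2$, we have $|\Lambda^{(j)}|=\mathcal O(\omega^{-j})$ and $|\pi^{(j)}|=\mathcal O(\omega^{1-j})$. Also $|H''|=\mathcal O(1/\omega)$ and $|\chi|\le2$. Every term of $\psi_i$ that is nonlinear in $x$ has a coefficient $\mathcal O(\kappa/W)$, apart from the masses $n_s$. Thus
$$\big|\nabla^2_{xx}\psi_i[u,u]\big|\le\mathcal O\Big(\frac\kappa{W\omega}\Big)\Big(Wu_0^2+|u_0|\sum_s|u_s|+\sum_sn_su_s^2\Big)\le\frac{(K_3-1)\kappa}{W\omega}|u|^2\tag{14}$$
for an absolute constant $K_3$. The choice of $W$ ensures $K_3\kappa/(W\omega)\le\delta/4$.

**Step 6: the block at equilibrium.** Let $y=\mathbf 1$, the all-ones vector. Then $D_sy=0$ and the third sum in $\psi_i$ vanishes. The terms containing $\Lambda$ cancel in $\psi_1+\psi_2$. With $F=\kappa c_W/2=\kappa/(4W)$,
$$\tfrac12(\psi_1+\psi_2)(x,\mathbf 1)=F\,H((1+\omega)x_0-x_W)+\nu\sum_{s=1}^W(W-s)D_sx.$$
This function is convex.

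Add $\frac\nu2|x|^2$ to it and differentiate at $x=\mathbf 1$, using $H'(\omega)=1$. The partial derivatives vanish at the interior nodes. At nodes $0$ and $W$ they equal $F_0$ and $-F_W$, where
$$F_0=(1+\omega)F+\nu(2W-1),\qquad F_W=F-\nu W.$$
Let $\beta=F_W/F_0$. Since $\nu W=16\omega F\le F/4$,
$$0<\beta<1,\qquad\log(1/\beta)\le\frac{F_0-F_W}{F_W}\le66\,\omega.\tag{15}$$

**Step 7: joining the blocks.** Take $k=MW+1$ with $M$ large. For $0\le j<M$, let $x^{(j)}$ consist of coordinates $jW+1,\dots,(j+1)W+1$. Consecutive blocks share one node. Since $W$ is even, link ownership agrees with Section B.1.

Give $\mathbb R^k$ the norm $\|x\|^2=\sum_j\beta^j|x^{(j)}|^2$. This becomes the standard norm after a rescaling of coordinates, which leaves each $\mathcal S_l$ unchanged. Let $\vartheta=\mathbf 1$ in the unscaled coordinates, and define
$$\phi_i(x,y)=\sum_{j=0}^{M-1}\beta^j\psi_i(x^{(j)},y^{(j)})-F_0\,x^{(0)}_0+\tfrac12\beta^{M-1}F_W\big(x_W^{(M-1)}\big)^2.$$

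We check the four conditions.

- (T1) follows by summing (13) over the blocks and applying Cauchy–Schwarz.
- (T2) follows by summing (14). The last term of $\phi_i$ adds curvature at most $F_W/W\le\kappa/(W\omega)$.
- (T3) follows from Step 6. At a shared node, the partial derivatives sum to $-\beta^jF_W+\beta^{j+1}F_0=0$. The last two terms of $\phi_i$ cancel them at the two ends.
- (T4), in its alternating form, follows from Step 3.

Every block with $j\ge\lceil(R+1)/W\rceil$ lies entirely beyond coordinate $l^*=R+1$. For large $M$, the tail is therefore at least $\frac12\beta^{\lceil(R+1)/W\rceil}$. By (15) and (9), this is at least
$$\tfrac12\exp\big(-66\omega-132R\,\omega/W\big)\ge c\,e^{-CR/\mathcal C_2}.\qquad∎$$
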